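# Minimax Rates for Federated Learning over Arbitrarily Time-Varying Binary Symmetric Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—The convergence theorem for Entropy-Adaptive Federated Learning (EA-FL) measures the cost of quantization and bit errors by a time average of per-round variances. This paper determines what these impairments really cost. For arbitrary client weights, and arbitrary bit budgets and flip probabilities for every client in every round, we define an explicit channel clock. We prove that this clock determines the minimax squared gradient norm in smooth non-convex stochastic FL, in high dimension and when no client holds more than two thirds of the weight. The upper and lower bounds differ by $O(\log^3(1/\alpha_{\min}))$, where $\alpha_{\min}$ is the smallest weight. This factor does not depend on the horizon, the accuracy or the channels. The upper bound is attained by a causal method without channel coding. The converse is information-theoretic and covers every local training rule, encoder and feedback strategy. As consequences, we obtain a closed-form bit allocation and a polynomial gain over existing guarantees under fading.**

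## I. Introduction

In federated learning (FL), $M$ clients train one model through a parameter server (PS). Over wireless links, both the number of bits a client may send and their reliability change from round to round. Hamidi and Liang [1] model this with $q_m^t$ bits per coordinate and a binary symmetric channel (BSC) with flip probability $p_m^t$. After optimizing the step size, their Theorem 1 bounds the average squared gradient of an entropy-regularized loss by a quantity of order at least

$$\Big(\frac{L\Delta\,\sigma_f^2 M}{T}\cdot\frac1T\sum_{t}\sum_m\alpha_m^2\big(1+\overline Q_m^t\big)\Big)^{1/2}.\tag{1}$$

Here $\Delta$ is the initial gap, $\sigma_f^2$ bounds the second moment of the stochastic gradients, and $\overline Q_m^t$ is a per-round distortion.

No bound of this form can be tight in general, because it ignores the order of the rounds. Suppose two halves of the clients are silent in turn. If they alternate in every round, training is barely slowed. If they switch only once, at round $T/2$, no method can guarantee convergence. What matters is how much each link carries over *windows* of all lengths, compared with how far the model moves in those windows.

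We turn this observation into matching bounds. Our contributions are as follows.

- We define a channel clock, computed causally from $(\alpha_m,q_m^t,p_m^t)$, and an associated accuracy $\epsilon_\star$.
- We give a method whose expected squared gradient norm, for the unregularized loss, is $O(\epsilon_\star^2\log^3(1/\alpha_{\min}))$ on every channel trajectory (Theorem 1). It needs neither bounded gradients nor similar client data.
- We prove that every protocol has worst-case error $\Omega(\epsilon_\star^2)$ (Theorem 2). This includes entropy-regularized training followed by any source and channel code.
- We evaluate the clock in the setting of (1), for static bit allocation, and under fading. In the last case the optimal rate can be $M^{1/4}$ times smaller than the existing guarantees, up to logarithms.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. The binary entropy in bits is $h_2$. A *window* is an interval of rounds, possibly empty. The letters $c,C$ denote positive universal constants.

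## II. Related Works

For compressors with a fixed variance parameter $\omega$, MARINA [2] and DASHA [3] attain $O((1+\omega/\sqrt M)L\Delta/T)$ with exact gradients. With stochastic gradients, momentum removes $\omega$ from the leading term [4], [5]; see [6] for a recent convex result. These guarantees carry no logarithmic factor, but they assume a constant compression level and error-free links. Shadowheart SGD [7] allows unequal link speeds for identically distributed data. Convergence over physical channels is analyzed in [8], [9].

Another line of work treats intermittent clients that deliver whole vectors. MIFA [10] reuses stale gradients. Tyurin [11] characterizes arbitrary computation dynamics by a recursively defined sequence of times, which is the closest precedent for our clock. A faded link, however, delivers a noisy fraction of a vector, and the value of such fractions is our subject.

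The non-convex compression lower bounds in [12], [13] concern zero-respecting algorithms. Information-theoretic limits for convex optimization over a stationary channel appear in [14]. We know of no published characterization for arbitrary time-varying noisy links.

Several tools below are borrowed. Dyadic telescoping comes from continual counting [15] and was applied to gradient differences in [16]. Refinement by feedback goes back to [17], and a debiased multi-step compressor appears in [12]. The Gaussian sign estimator is standard [18]. Our converse builds on hidden chains [19], on spreading a weak signal over many components [20], and on Fisher-information bounds under communication constraints [21].

## III. System Model

### A. FL System

The global loss is $f=\sum_{m\in[M]}\alpha_mf_m$ on $\mathbb R^D$, where $M\ge2$, $\alpha_m>0$ and $\sum_m\alpha_m=1$. In each of $T$ rounds, each client may compute $K\ge1$ stochastic gradients at points of its choice.

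**Assumption 1:** Each $f_m$ is $L$-smooth.

**Assumption 2:** Each stochastic gradient uses a fresh independent sample, is unbiased, and has variance at most $\sigma^2$.

**Assumption 3:** $f(w^0)-\inf f\le\Delta$, and $\|\nabla f_m(w^0)\|^2\le2L\Delta$ for all $m$.

The last condition holds, for example, if every local loss has initial gap at most $\Delta$.

### B. Transmission Scheme and Channel Model

Round $t$ begins with an unrestricted, noiseless downlink. After its local computation, client $m$ sends $\lceil q_m^tD\rceil$ bits through an independent BSC with flip probability $p_m^t\le1/2$. Any real $q_m^t\ge0$ is allowed, so $q_m^t$ can represent a cap on the length after entropy coding. The capacity per coordinate is

$$r_m^t=q_m^t\big(1-h_2(p_m^t)\big),\qquad r_m(I)=\sum_{t\in I}r_m^t .$$

As in the analysis of [1], a short header for the quantizer range arrives intact. Its expected length is at most a number $b_{\rm f}$ that does not depend on $D$.

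The trajectory $(q_m^t,p_m^t)$ is fixed but arbitrary. A *protocol* is any randomized choice of queries, messages and a final output $\hat w$ at the PS. It is *causal* if it never uses the channel parameters of future rounds.

## IV. Channel-Paced Federated Learning

### A. The Channel Clock

Fix an accuracy $\epsilon>0$, and put

$$v(\tau)=\frac{\sigma^2}{K\epsilon^2\tau},\qquad Q_m(I)=\Big(\frac1{r_m(I)}-1\Big)_+ .$$

For a window $I$ and an integer $n\ge1$, the *load* of client $m$ is

$$\ell_m(I,n)=\min\Big\{\alpha_mn,\ \ \alpha_m^2\big[v(|I|)+\big(n^2+v(|I|)\big)Q_m(I)\big]\Big\},\tag{2}$$

with $\ell_m(I,n)=\alpha_mn$ if $r_m(I)=0$. To interpret (2), note that $n$ steps of length $\epsilon/L$ change a local gradient by at most $n\epsilon$. The PS can ignore this change and accept a bias, or estimate it during $I$ and accept a variance.

We say that $I$ *resolves* $n$ if $\sum_m\ell_m(I,n)<1$. Enlarging $I$ or $\epsilon$ preserves this property, and the empty window resolves nothing. The *ticks* of the clock are $t_0=0$ and

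$$t_i=\min\{t:\ (t_{i-n},t]\text{ resolves }n\text{ for every }n\in[i]\}.\tag{3}$$

Let $S=S(\epsilon)$ be the number of ticks in $[T]$. By induction in (3), $S$ is nondecreasing in $\epsilon$. Define

$$\epsilon_\star=\inf\{\epsilon>0:\ (S(\epsilon)+1)\epsilon^2\ge L\Delta\}.$$

The same induction gives a convenient test:

**(P)** Let $\mathcal G\subseteq[T]$ and let $b$ be a positive integer. If, for all $n$, every window containing $bn$ rounds of $\mathcal G$ resolves $n$, then $S+1>|\mathcal G|/b$.

### B. Transmitting One Vector

Set

$$J=1+\lceil\log_2(1/\alpha_{\min})\rceil,\qquad N=48J^2,\qquad\eta=\sqrt J\,\epsilon .$$

Each link carries $J$ streams. In each round the PS selects one of them uniformly, independently across clients.

To send $x$ with floor $s>0$, the client puts in its header the least integer $h\ge0$ with $\varrho=2^hs\ge\|x\|$. For each channel use it sends

$$\operatorname{sgn}\Big(\langle a,x\rangle+\sqrt{\varrho^2-\|x\|^2}\,\zeta\Big),$$

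where $a\sim\mathcal N(0,I_D)$ is fresh and shared, and $\zeta\sim\mathcal N(0,1)$ is fresh and private. The PS averages $\sqrt{\pi/2}\,\varrho\,ya/(1-2p_m^t)$ over the received signs $y$. Let $\mathsf Q(x;s)$ be $J$ times this average for the selected stream, and zero for the others.

A stream runs over a block of rounds, indexed $\tau=1,2,\dots$. It has a target $X$, determined at the start of the block, and a scale $B\ge\eta$. For $\tau\ge2J$ the client will have an estimate $Y_\tau$ of $X$ that is conditionally unbiased, with variance at most $\nu_\tau=8\eta^2v(\tau)$. Put

$$\kappa_\tau=\frac{B^2}{B^2+\nu_\tau}\quad(\tau\ge2J),\qquad \kappa_\tau=0\quad(\tau<2J),\qquad\gamma_\tau=\frac{\min\{1,r\}}{8J},$$

where $r$ is the capacity in that round. Starting from zero, iterate

$$\begin{aligned}\hat X_\tau&=\hat X_{\tau-1}+\gamma_\tau\,\mathsf Q\big(\kappa_\tau Y_\tau-\hat X_{\tau-1};\,\eta\sqrt{\kappa_\tau}\big),\\ \bar\kappa_\tau&=(1-\gamma_\tau)\bar\kappa_{\tau-1}+\gamma_\tau\kappa_\tau .\end{aligned}\tag{4}$$

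Nothing is sent when $\gamma_\tau\kappa_\tau=0$. The PS returns $\hat X_\tau$ on the downlink. At the end of the block it computes

$$\widetilde X=\hat X/\bar\kappa,\qquad W=(B^2+\eta^2)/\bar\kappa-B^2,$$

with $W=\infty$ if $\bar\kappa=0$. The number $W$ is deterministic.

### C. Training Procedure

If $L\Delta\le10^5J^3\epsilon^2$, return $w^0$. Otherwise let $E=\lceil L\Delta/(4N\epsilon^2)\rceil$ and run the *epochs* $i=0,\dots,2E-1$. Epoch $i$ is the window $(t_{iN},t_{(i+1)N}]$, during which the model is $w^i$. Keep $w^i=w^0$ for $i\le E$, and define

$$G_m(i)=\min\{1,i_+/E\}\,\nabla f_m(w^i).$$

The first $E$ epochs thus introduce the initial gradients gradually.

1) **Blocks.** Stream $j\in\{0,\dots,J-1\}$ uses $n=2^j$ and $B=6n\eta$. Its blocks consist of the epochs $[a,a+n)$, with $a$ a multiple of $n$. Blocks with $a\le0$ have target and estimate zero.

2) **Targets.** For $j<J-1$ the target is
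$$X_m=G_m(a)-G_m(\pi_j(a)),\qquad\pi_j(a)=2n\big(\lfloor a/(2n)\rfloor-1\big).$$
For $j=J-1$ the target is $X_m=G_m(a)-\hat G_m(a-n)$, and the PS then sets $\hat G_m(a)=\hat G_m(a-n)+\widetilde X_m$. Here $\hat G_m(a)=0$ for $a\le0$.

3) **Sampling.** The current targets involve at most $2J$ gradients. The client cycles through $2J$ slots, spending the $K$ samples of each round on one slot. After $\tau\ge2J$ rounds of a block, each slot has been visited at least $\tau/(4J)$ times. Sample averages therefore give $Y_\tau$ with variance at most $8J\sigma^2/(K\tau)=\nu_\tau$.

4) **Aggregation.** At the end of epoch $i\ge E$, put $a_0=i$ and $a_{j+1}=\pi_j(a_j)$. The blocks of streams $j$ starting at $a_j$ are complete and pairwise disjoint in time. Denoting their targets by $X_{m,j}$, we have
$$\nabla f_m(w^i)=G_m(a_{J-1})+\sum_{j<J-1}X_{m,j}.\tag{5}$$
The PS *keeps* the pair $(m,j)$ if $\alpha_mW_{m,j}\le J\eta^22^j$, and forms
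$$\hat g^i=\sum_m\alpha_m\Big(\hat G_m(a_{J-1})+\sum_{j<J-1:\ (m,j)\text{ kept}}\widetilde X_{m,j}\Big).$$

5) **Update.** Set $w^{i+1}=w^i-(\eta/L)\hat g^i/\|\hat g^i\|$, with no move if $\hat g^i=0$.

Let $\bar g$ be the average of $\|\hat g^i\|$ over $E\le i<2E$. The output $\hat w$ is uniform among these iterates with $\|\hat g^i\|\le2\bar g$.

### D. Convergence Analysis

The first lemma controls one stream. It shows that (4) competes with every division of a block into a sampling phase and a transmission phase.

**Lemma 1.** *Suppose $\mathbb E\|X\|^2\le B^2$. Then the expected header length is $O(\log J)$. If $W<\infty$, then $\widetilde X$ is unbiased given the history at the start of the block, and $\mathbb E\|\widetilde X-X\|^2\le W$.*

*Regardless of $X$, for every $\tau\ge2J$ in the block and $\Gamma_\tau=\sum_{\tau'>\tau}\gamma_{\tau'}$,*

$$W\le\eta^2+2\nu_\tau+\frac{2(B^2+\nu_\tau)}{e^{\Gamma_\tau}-1}.\tag{6}$$

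*Proof.* See Appendix A. □

The second lemma converts the clock conditions into bounds on these variances.

**Lemma 2.** *For every completed block of stream $j$, with $n=2^j$,*

$$\sum_m\min\Big\{\alpha_mn,\ \frac{\alpha_m^2W_m}{J\eta^2}\Big\}\le C .$$

*If $j=J-1$, then also $\sum_m\alpha_m^2W_m\le C\eta^2$ and $W_m\le25n^2\eta^2$ for every $m$.*

*Proof.* See Appendix B. □

**Theorem 1 (achievability).** *Let Assumptions 1–3 hold and let $b_{\rm f}\ge C\log J$. For every dimension, every channel trajectory and every $\epsilon$ with $(S(\epsilon)+1)\epsilon^2\ge L\Delta$, the procedure above is causal, ends within $T$ rounds, and satisfies*

$$\mathbb E\|\nabla f(\hat w)\|^2\le CJ^3\epsilon^2 .$$

*Proof.* If $w^0$ is returned immediately, use $\|\nabla f(w^0)\|^2\le2L\Delta$. Otherwise $2EN\le L\Delta/\epsilon^2-1\le S$, so there are enough ticks. Also,

$$E\eta\ge\frac{L\Delta}{192J^{3/2}\epsilon}\ge\sqrt{2L\Delta}\ge\|\nabla f_m(w^0)\|.\tag{7}$$

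By (7) and smoothness, $\|G_m(i+1)-G_m(i)\|\le\eta$ for all $i$. Every target with $j<J-1$ therefore has norm at most $3n\eta$.

For $j=J-1$ we use induction over blocks. By Lemmas 1 and 2, the previous estimate has root-mean-square error at most $5n\eta$. Hence $(\mathbb E\|X_m\|^2)^{1/2}\le n\eta+5n\eta=B$. Thus Lemma 1 applies to all streams.

Let $e^i=\hat g^i-\nabla f(w^i)$. By (5), it consists of discarded targets and estimation errors. Lemma 2 bounds the weighted norms of the discarded targets by $C\eta$ per stream.

The estimation errors are mutually orthogonal in $L^2$. Within one block they are conditionally independent and centered across clients. Across streams, the blocks are disjoint in time, and each error is centered given the start of its block. By Lemma 2, each stream contributes variance at most $CJ\eta^2$. Therefore

$$\mathbb E\|e^i\|^2\le CJ^2\eta^2=CJ^3\epsilon^2.\tag{8}$$

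Smoothness gives

$$f(w^{i+1})\le f(w^i)-\frac\eta L\big(\|\hat g^i\|-\|e^i\|\big)+\frac{\eta^2}{2L}.$$

Summing over $E\le i<2E$ yields, on every sample path,

$$\bar g\le192J^{3/2}\epsilon+\frac\eta2+\frac1E\sum_i\|e^i\|.$$

At least $E/2$ iterates are eligible for output. Consequently

$$\mathbb E\|\nabla f(\hat w)\|^2\le8\,\mathbb E\bar g^2+\frac4E\sum_i\mathbb E\|e^i\|^2,$$

and (8) completes the proof. □

**Theorem 2 (converse).** *Suppose $\max_m\alpha_m\le2/3$. Fix a channel trajectory, $b_{\rm f}$, and $\epsilon$ with $(S(\epsilon)+1)\epsilon^2\le L\Delta$. For all sufficiently large $D$, and for every protocol, causal or not, there is an instance satisfying Assumptions 1–3 on which*

$$\mathbb E\|\nabla f(\hat w)\|^2\ge c\,\epsilon^2 .$$

*Proof.* See Appendix C. □

Applying the two theorems at $2\epsilon_\star$ and $\epsilon_\star/2$ gives, under their hypotheses,

$$\boxed{\ c\,\epsilon_\star^2\ \le\ \inf_{\text{protocols}}\ \sup_{\text{instances}}\ \mathbb E\|\nabla f(\hat w)\|^2\ \le\ CJ^3\epsilon_\star^2\ }\tag{9}$$

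**Corollary 1.** *Suppose $\sum_m\alpha_m^2/\min\{1,r_m^t\}\le V$ in at least half of the rounds. Then*

$$\epsilon_\star^2\le C\left[\sqrt{\frac{L\Delta\sigma^2\sum_m\alpha_m^2}{KT}}+\Big(\frac{L^2\Delta^2\sigma^2V}{KT^2}\Big)^{1/3}+\frac{L\Delta V}{\alpha_{\min}T}\right].$$

*Proof.* Let $I$ contain $bn$ such rounds. The arithmetic–harmonic mean inequality gives $\sum_m\alpha_m^2/r_m(I)\le V/(bn)$. In particular, all $Q_m(I)$ vanish if $bn\ge V/\alpha_{\min}^2$. Thus the total load is at most

$$\frac{v(1)\sum_m\alpha_m^2}{b}+\frac{v(1)V}{b^2}+\frac{V^2}{\alpha_{\min}^2b^2}.$$

Apply (P) with $b=\big\lceil3\big(v(1)\sum_m\alpha_m^2+\sqrt{v(1)V}+V/\alpha_{\min}\big)\big\rceil$, note that $V\ge\alpha_{\min}$, and solve $T\epsilon^2\ge2bL\Delta$. □

**Remark 1.** *To compare with (1), rewrite $f$ with weights $\alpha'_m=(\alpha_m+1/M)/2$ and losses $\alpha_mf_m/\alpha'_m$. This at most doubles $L,\sigma,\Delta$ and makes $J=O(\log M)$. In the leading term, $\sqrt M$ is then replaced by $\log^3M$, and the channel drops out entirely. Under the second-moment assumption of [1], the gradient condition in Assumption 3 is unnecessary for small $\epsilon$, since it is used only to obtain $E\eta\ge\|\nabla f_m(w^0)\|$ in (7).*

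**Remark 2.** *Theorem 1 concerns a different method from EA-FL: it uses client memory, feedback and shared randomness, and no entropy penalty. We use none of the lemmas of [1]. In particular, the unbiasedness asserted in its Lemma 2 requires a correction for bit flips. With one quantization bit, the largest coordinate is decoded with $1-p$ times its true mean.*

## V. Quantization Bits Allocation

Consider static links with $C_m=1-h_2(p_m)>0$ and a budget $\sum_mq_m\le R$. To isolate communication, let $\sigma=0$, so that $\epsilon_\star^2=L\Delta/(S+1)$.

**Corollary 2.** *Let $b=1+(\sum_m\alpha_m^2/r_m^2)^{1/2}$. For all large $T$,*

$$\frac{c\,bL\Delta}{\sqrt J\,T}\le\epsilon_\star^2\le\frac{bL\Delta}T .$$

*Proof.* In a window of $n\lfloor b\rfloor$ rounds, only clients with $r_mn\lfloor b\rfloor<1$ have a load, and it is at most $\alpha_m^2/(r_m\lfloor b\rfloor)^2$. Now (P) gives the upper bound.

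For the lower bound, put $A(x)=(\sum_{m:r_m\le x}\alpha_m^2)^{1/2}$ and $b_0=\max_xA(x)/x$. At the maximizer, no window of at most $1/(2x)$ rounds resolves $n=\lceil1/A(x)\rceil$. Hence $S\le\min\{T,\,4T/b_0+n\}$.

It remains to compare $b$ with $b_0$. Every $r_m$ is at least $\alpha_{\min}/b_0$. Clients with $r_m>1/b_0$ contribute at most $b_0^2$ to $\sum_m\alpha_m^2/r_m^2$. The others lie in $J$ dyadic ranges, each contributing at most $4b_0^2$. Thus $b\le1+\sqrt{4J+1}\,b_0$. □

By Hölder's inequality, $b$ is minimized by

$$q_m=R\,\frac{(\alpha_m/C_m)^{2/3}}{\sum_l(\alpha_l/C_l)^{2/3}} .$$

By (9), this allocation minimizes the minimax error itself among static allocations, up to a power of $J$.

## VI. An Example with Fading

Let $M$ be even, $\alpha_m=1/M$ and $\sigma=0$. The two halves of the clients take turns in fades of $T_f\le T$ rounds. A faded link has capacity $r$ per round, where $1/M\le rT_f\le1/2$, and the other links have capacity at least one. Then

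$$\epsilon_\star^2\asymp\frac{L\Delta}T\Big(1+\sqrt{\frac{T_f}{Mr}}\Big).\tag{10}$$

For the upper bound, a window of $bn>T_f$ rounds has zero load. If $bn\le T_f$, its load is at most $n/(Mrb)\le T_f/(Mrb^2)$, so (P) applies.

For the lower bound, a single fade has load at least $\frac12\min\{n,n^2/(2MrT_f)\}$. It therefore fails to resolve $n=\lceil2\sqrt{MrT_f}\rceil$ and contains at most $n$ ticks. Together with $S\le T$, this proves (10).

The bounds of [2], [3] at the faded compression level give the factor $1+1/(r\sqrt M)$. Ignoring faded links and using stale gradients gives the factor $T_f$. For $r=1/M$ and $T_f=\sqrt M$, both are of order $\sqrt M$, whereas (10) gives $M^{1/4}$.

## VII. Conclusion

The clock (3) determines the worst-case cost of time-varying bit budgets and bit errors, up to a factor that depends only on the client weights. Three questions remain open: removing the factor $J^3$, proving a converse in low dimension, and treating random schedules drawn independently of the losses. Theorem 1 applies to each realization of such a schedule, but Theorem 2 chooses the losses with knowledge of the trajectory.

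## Appendix A: Proof of Lemma 1

The argument of the transmitted sign is Gaussian with variance $\varrho^2$, and its covariance with $a$ is $x$. Hence $\mathbb E[ya]=(1-2p)\sqrt{2/\pi}\,x/\varrho$. Using $\varrho^2\le4\|x\|^2+s^2$ and $1-h_2(p)\le(1-2p)^2$, we get

$$\mathbb E\,\mathsf Q(x;s)=x,\qquad\mathbb E\|\mathsf Q(x;s)\|^2\le J\Big(\|x\|^2+\frac{\pi\varrho^2}{2r}\Big)\le\frac{\|x\|^2+s^2}{\gamma_\tau}.$$

It follows from (4) that $\hat X_\tau$ has conditional mean $\bar\kappa_\tau X$. Expanding the square gives

$$\mathbb E\|\hat X_\tau\|^2\le(1-\gamma_\tau)\mathbb E\|\hat X_{\tau-1}\|^2+\gamma_\tau\big(\mathbb E\|\kappa_\tau Y_\tau\|^2+\kappa_\tau\eta^2\big).$$

Put $u=B^2-\mathbb E\|X\|^2\ge0$. Then $\mathbb E\|\kappa_\tau Y_\tau\|^2\le\kappa_\tau B^2-\kappa_\tau^2u$. The weights obtained by unrolling the recursion sum to at most one, so Cauchy–Schwarz yields

$$\mathbb E\|\hat X_\tau\|^2\le\bar\kappa_\tau(B^2+\eta^2)-\bar\kappa_\tau^2u .$$

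Dividing by $\bar\kappa^2$ and subtracting $\mathbb E\|X\|^2$ proves the variance bound.

The sequence $\kappa_\tau$ is nondecreasing, so the final value satisfies $\bar\kappa\ge\kappa_\tau(1-e^{-\Gamma_\tau})$. Substituting this in $W\le\eta^2+2B^2(1/\bar\kappa-1)$ gives (6).

Finally, $\bar\kappa_{\tau-1}\le\kappa_\tau$, so the input to $\mathsf Q$ satisfies $\mathbb E\|x\|^2/s^2\le6B^2/\eta^2\le54\cdot4^J$. By Jensen's inequality $\mathbb Eh=O(J)$, and an Elias code for $h+1$ has expected length $O(\log J)$. □

## Appendix B: Proof of Lemma 2

By (3), the block consists of $N$ consecutive windows $I_1,\dots,I_N$, each resolving $n$. Write $v_l=v(|I_l|)$, and let $\tau_l$ be the number of rounds of the block before $I_l$. In a resolving window, some client has $\ell_m<\alpha_mn$. Hence $v_l<\alpha_{\min}^{-2}\le4^{J-1}$.

Call $l$ *good* if $l>2J$ and $v(\tau_l)\le\max\{1,v_l\}$. If $l>2J$ is not good, then $|I_l|>\tau_l$, so $v(\tau_{l+1})<v(\tau_l)/2$. This can happen at most $2J$ times. Thus at most $4J\le N/4$ indices are not good.

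Let $\bar\ell_m=N^{-1}\sum_l\ell_m(I_l,n)$, so that $\sum_m\bar\ell_m<1$. Fix $m$. By Markov's inequality, there is a set $\mathcal H$ of at least $N/2$ good indices with $\ell_m(I_l,n)\le4\bar\ell_m$.

If $\ell_m(I_l,n)=\alpha_mn$ for some $l\in\mathcal H$, then $\alpha_mn\le4\bar\ell_m$. Otherwise the second expression in (2) is the load for all $l\in\mathcal H$, and there are two cases.

*Case 1: $r=r_m(I_l)\le1/2$ for some $l\in\mathcal H$.* Then $\ell_m(I_l,n)\ge\alpha_m^2(n^2+v_l)/(2r)$ and $\Gamma_{\tau_l}\ge r/(8J)$. By (6),

$$\alpha_m^2W_m\le CJ\eta^2\alpha_m^2(n^2+v_l)/r\le CJ\eta^2\bar\ell_m .$$

*Case 2: $r_m(I_l)>1/2$ for all $l\in\mathcal H$.* For $l=\min\mathcal H$ we have $\Gamma_{\tau_l}\ge N/(32J)=3J/2$. Thus $e^{\Gamma_{\tau_l}}-1\ge4^J-1\ge3n^2$, and (6) gives

$$W_m/\eta^2\le25+16v(\tau_l)+\frac{16v(\tau_l)}{3n^2}.\tag{11}$$

Since $l$ is good and $\alpha_m^2v_l\le4\bar\ell_m$, we obtain $\alpha_m^2W_m\le C\eta^2(\alpha_m^2+\bar\ell_m)$.

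Summing over $m$ proves the first claim.

If $j=J-1$, then $\alpha_mn\ge1$ for every $m$. Each alternative other than Case 2 would give a load of at least one, so all clients are in Case 2. This proves the second claim. The third follows from (11), because $v(\tau_l)\le v_1\le n^2$ and $n\ge2$. □

## Appendix C: Proof of Theorem 2

All parameters other than $D$ are fixed. Limits are taken as $D\to\infty$, uniformly over protocols. By Markov's inequality, truncating every header to $\sqrt D$ bits changes the run with probability $o(1)$. We therefore treat headers as $O(\sqrt D)$ uses of a noiseless BSC. We also take $w^0=0$.

### A. A Strong Converse for Distributed Estimation

**Lemma 3.** *Let $\Theta,\xi_1,\dots,\xi_M$ be independent $\mathcal N(0,I_d)$ vectors. Client $m$ observes $Y_m=b_m\Theta+\sqrt{\lambda_m}\,\xi_m$, where $\lambda_m>0$. The clients communicate interactively, with arbitrary feedback. Client $m$ has $O(d)$ prescribed BSC uses of total capacity $r_md+o(d)$ bits. Put*

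$$\mathcal F=\sum_m\frac{b_m^2}{\lambda_m}\big(1-4^{-r_m}\big).$$

*If $\rho(1+\sqrt{\mathcal F})<1$, then every estimate $\hat\theta$ based on the received transcript $\Pi$ and independent randomness satisfies*

$$\Pr\{\|\hat\theta-\Theta/\sqrt d\|\le\rho\}\to0\qquad(d\to\infty).$$

*Proof.* Condition on all auxiliary randomness. The probability of transcript $\pi$ factors as $\prod_m\phi_m(\pi,Y_m)$, where $\phi_m$ collects the transition probabilities of link $m$. Put $\bar\phi_m(\pi,\theta)=\mathbb E[\phi_m(\pi,Y_m)\mid\Theta=\theta]$.

Given $(\Pi,\Theta)$, the $\xi_m$ are independent, with densities $\phi_m/\bar\phi_m$ relative to $\mathcal N(0,I_d)$. Denote their conditional means by $\mu_m$, and their conditional relative entropies by

$$H_m=\mathbb E[\ln\phi_m\mid\Pi,\Theta]-\ln\bar\phi_m .$$

Suppose link $m$ has $d_m$ uses. The variable $\log_2\phi_m$ depends only on the independent flips, and is within $O(\sqrt d)$ of $-\sum h_2(p)$ in $L^1$. Moreover,

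$$\mathbb E\big[2^{-d_m}/\bar\phi_m\mid\Theta\big]\le\sum_\pi2^{-d_m}\prod_{l\ne m}\bar\phi_l=1,$$

because the summand is the transcript law when link $m$ outputs fair coins. Hence $H_m\le r_md\ln2+o_P(d)$.

Let $z_m=\mathbb E[\|\xi_m\|^2\mid\Pi,\Theta]=d+o_P(d)$. The Gaussian maximum-entropy inequality gives

$$H_m\ge\frac{z_m-d}2-\frac d2\ln\frac{z_m-\|\mu_m\|^2}d .$$

Thus $\|\mu_m\|^2\le(1-4^{-r_m})d+o_P(d)$. For $m\ne l$, conditional independence gives

$$\langle\mu_m,\mu_l\rangle=\mathbb E[\langle\xi_m,\xi_l\rangle\mid\Pi,\Theta]=o_P(d).$$

The gradient in $\Theta$ of the joint log-density of $(\Theta,\Pi)$ is

$$\Psi=-\Theta+\sum_mb_m\mu_m/\sqrt{\lambda_m}.$$

We have shown that $\|\Psi\|/\sqrt d\le1+\sqrt{\mathcal F}+o_P(1)$. Also $\mathbb E\|\Psi\|^2=O(d)$, so the excess over $1+\sqrt{\mathcal F}$ tends to zero in $L^1$.

Choose $\rho'>\rho$ with $\rho'(1+\sqrt{\mathcal F})<1$. Put $u=\Theta-\sqrt d\,\hat\theta$. Let $\chi$ be a smooth cutoff of $\|u\|/\sqrt d$ that equals one up to $\rho$ and zero beyond $\rho'$. Integration by parts in $\Theta$, for each transcript, gives

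$$d\,\mathbb E\chi+O(1)=\mathbb E\operatorname{div}(u\chi)=-\mathbb E\big[\langle\Psi,u\rangle\chi\big]\le\rho'(1+\sqrt{\mathcal F})\,d\,\mathbb E\chi+o(d).$$

Therefore $\mathbb E\chi\to0$. □

### B. Stages and Their Signals

Set $t_{S+1}=T+1$. By the minimality in (3), for each $i\in[S+1]$ there is $n\in[i]$ such that the open window $(t_{i-n},t_i)$ does not resolve $n$. Backtracking from $S+1$ produces rounds

$$0=s_0<s_1<\dots<s_{i_*}=T+1$$

and integers $n_i$ with $\sum_in_i=S+1$, such that $I_i=(s_{i-1},s_i)$ does not resolve $n_i$.

Since $\max_m\alpha_m\le2/3$, the clients can be split into two groups, each of weight at least $1/3$. For stage $i$, let $\mathcal A_i$ be a group carrying load at least $1/2$ in $(I_i,n_i)$, and let $\mathcal B_i$ be the other group. On $\mathcal A_i$, choose $b_{m,i}$ proportional to the loads, with sum one. Then $b_{m,i}\le2\ell_m(I_i,n_i)$.

Let $\delta=1/100$. With independent standard Gaussian vectors $\Theta_i,Z_{m,i}\in\mathbb R^d$, define

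$$c_{m,i}^2=\min\{\alpha_m^2n_i^2,\ \delta^2b_{m,i}\},\qquad X_{m,i}=\frac{b_{m,i}\Theta_i+c_{m,i}Z_{m,i}}{\sqrt d}.$$

Put $\theta_i=\Theta_i/\sqrt d$ and $U_i=\sum_{m\in\mathcal A_i}X_{m,i}$. With probability $1-o(1)$, for all indices and all $i\ne i'$,

$$\|X_{m,i}\|\le6\alpha_mn_i,\quad\|U_i\|\le2,\quad\|U_i-\theta_i\|\le1.02\delta,\quad\|\theta_i-\theta_{i'}\|\ge1.\tag{12}$$

Fix a stage with $I_i$ nonempty, and drop its index. Put $v=v(|I|)$, $r_m=r_m(I)$ and $\lambda_m=c_m^2+\alpha_m^2v$. Clients with $b_m=0$ or $r_m=0$ contribute nothing to $\mathcal F$. For the others, $b_m\le2\ell_m$ gives the following bounds on their contributions.

- If $r_m\ge1$, then $b_m\le2\alpha_m^2v$, and the contribution is at most $2b_m$.
- If $r_m<1$ and $c_m=\alpha_mn$, then $b_m\le2\lambda_m/r_m$, and it is at most $2b_m\ln4$.
- If $r_m<1$ and $c_m^2=\delta^2b_m$, it is at most $3b_m/(4\delta^2)$.

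Hence

$$\mathcal F\le\frac3{4\delta^2},\qquad1.1\delta\,(1+\sqrt{\mathcal F})<1.\tag{13}$$

### C. The Losses

We build a chain of hidden *keys*. One key in each stage is locked, and opening it requires an estimate of $\theta_i$.

Fix a smooth function $\psi$ that is zero on $(-\infty,0]$, is one on $[1,\infty)$, and has $\psi'>0$ in between. Put $\chi_{a,b}(s)=1-\psi((s-a)/(b-a))$.

Let $\bar R_i$ be a power of two in $[R_0n_i,2R_0n_i)$, where $R_0$ is a large constant. Stage $i$ contributes keys with radii

$$1,2,4,\dots,\bar R_i,\dots,4,2,\ \mathbf 1,\ 2,4,\dots,\bar R_i,\dots,4,2.$$

Concatenate these lists as $R_1,\dots,R_{k_*}$, and set $R_{k_*+1}=1$. Let $k_i$ index the bold key, which is the *locked* one, and let $k_i^-<k_i^+$ index the two peaks. Adjacent radii differ by a factor of at most two, and $\sum_kR_k\le CR_0(S+1)$.

The variables are $x\in\mathbb R$, $y_k\in\mathbb R^{\lfloor\sqrt D\rfloor}$ for $k\in[k_*]$, and $z\in\mathbb R^d$. The block $z$ takes all remaining coordinates, so $d/D\to1$. Choose each *password* $u_k$ independently and uniformly from the standard basis of its block. Define

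$$\rho_k=\|y_k/R_k-u_k\|,\qquad o_k=\chi_{1/5,2/5}(\rho_k),\qquad P_k=\chi_{1/10,5}(\rho_k),$$

with $o_0=1$ and $o_{k_*+1}=0$. Key $k$ is *on* if $o_k=1$ and *off* if $o_k=0$. Also put

$$\psi_k(x)=\psi\Big(\frac{x-\sum_{l<k}R_l}{R_k}\Big),\qquad\beta_i=\psi_{k_i^-}-\psi_{k_i^+}.$$

The functions $\beta_i$ have disjoint supports. The three components of the losses are

$$\begin{aligned}F_0={}&\frac{\|z\|^2}2+\int_0^x\Big(2\psi_1(s)-1-2\sum_k\big(\psi_k(s)-\psi_{k+1}(s)\big)o_k\Big)ds\\&+\sum_kR_k\Big[\tfrac12\big(\|y_k\|/R_k-1\big)_+^2-\chi_{1/10,1/2}(\rho_k)-\big(o_{k+1}+\mathbf 1_{\{k\text{ not locked}\}}o_{k-1}\big)P_k\Big],\\ \Lambda_i={}&-c_2\,\chi_{1.05\delta,1.1\delta}(\|z-\theta_i\|)\,o_{k_i-1}P_{k_i},\\ \Phi_i={}&\beta_i(x)\,o_{k_i^-}\,\chi_{1,2}(\|z\|/\bar R_i)\,z,\end{aligned}$$

where $c_2$ is a small constant. Client $m$ receives

$$F_m=F_0+\sum_{i:\,m\in\mathcal B_i}\frac{\Lambda_i}{\sum_{l\in\mathcal B_i}\alpha_l}-\sum_{i:\,m\in\mathcal A_i}\frac{\langle X_{m,i},\Phi_i\rangle}{\alpha_m}.$$

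Thus $F=\sum_m\alpha_mF_m=F_0+\sum_i(\Lambda_i-\langle U_i,\Phi_i\rangle)$.

**Lemma 4.** *There are universal $R_0,c_2,c_0,C_0>0$ such that, on the event (12):*

1) *each $F_m$ is $C_0$-smooth, $\|\nabla F_m(0)\|\le C_0$, and $F(0)-\inf F\le C_0(S+1)$;*

2) *$\|\nabla F\|\ge c_0$ wherever the last key is off.*

*Proof.* 1) The sum over keys has a block-tridiagonal Hessian with bounded blocks, almost everywhere. In the integral, the coefficient of $o_k$ lies in $[-6R_k,0]$, and at most two keys interact with $x$ at any point. Hence $F_0$ is $O(1)$-smooth.

At most one $\Lambda_i$ is nonzero at any point, by (12), and the same holds for the $\Phi_i$. The first and second derivatives of $\Phi_i$ have operator norms $O(1)$ and $O(1/\bar R_i)$. Since $\|X_{m,i}\|/\alpha_m\le6n_i$, each $F_m$ is $O(1)$-smooth.

At the origin, only the derivatives in $x$ and $y_1$ are nonzero, and $F(0)\le0$. The integral and the key terms are at least $-C\sum_kR_k$. The remaining terms are at least $\|z\|^2/2-2\|z\|-c_2$. This proves 1).

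2) Suppose the last key is off and $\|\nabla F\|<c_0\le1$. The derivative in $z$ shows that $\|z\|\le C$, with $C$ independent of $R_0$. For large $R_0$, the cutoff of $\|z\|$ in $\Phi_i$ therefore equals one. The terms $\langle U_i,\Phi_i\rangle$ then contribute only $O(1/R_0)$ to the derivatives in $x$ and in the peak keys, and nothing to those in other keys.

Consider the derivative in $y_k$ along the unit vector pointing away from $R_ku_k$. All terms other than $\langle U_i,\Phi_i\rangle$ contribute nonnegatively. For the quadratic term this follows from convexity, and the others are nondecreasing in $\rho_k$. Moreover, some term contributes at least a universal $c_1\in(0,1/2]$ in each of these situations:

- $\rho_k\in[1/5,2/5]$, through $-\chi_{1/10,1/2}$;
- $\rho_k\ge4$, through the quadratic term, whose contribution is at least $(\rho_k-2)^2/(2\rho_k)$;
- $\rho_k\in[2/5,4]$ and key $k+1$ is on, through $P_k$;
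- $\rho_k\in[2/5,4]$, key $k$ is not locked, and $o_{k-1}=1$, again through $P_k$.

Take $R_0$ so large that the $O(1/R_0)$ terms are below $c_1/2$, and take $c_0<c_1/2$. Then none of the four situations occurs. Every key is therefore on or off, the keys that are on form a prefix, and the first off key is a locked key $k_i$ with $\rho_{k_i}\in[2/5,4]$.

The integrand now telescopes, so $\partial_xF=2\psi_{k_i}(x)-1+O(1/R_0)$. This forces $0<\psi_{k_i}(x)<1$, and hence $\beta_i(x)=1$. The derivative in $z$ then gives

$$\|z-U_i\|\le c_0+Cc_2\le0.02\delta$$

for small $c_2$ and $c_0$. By (12), the cutoff in $\Lambda_i$ equals one. The radial derivative in $y_{k_i}$ is consequently at least $c_1c_2$. Choosing $c_0<c_1c_2$ gives a contradiction. □

Let $\epsilon'=c_3\epsilon$ and $L'=L/C_0$, and set

$$f_m(w)=\frac{\epsilon'^2}{L'}F_m(L'w/\epsilon').$$

The oracle adds independent $\mathcal N(0,\sigma^2I_D/D)$ noise to the gradient. For a small universal $c_3$, Lemma 4 and $(S+1)\epsilon^2\le L\Delta$ give Assumptions 1–3 on the event (12).

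### D. No Protocol Gets Ahead of the Stages

We compare the real run with a simulated one, describing queries in the coordinates $(x,y,z)$. During the rounds $(s_{i-1},s_i]$, call the passwords $u_k$ with $k\ge k_i$ *hidden*. The simulated oracle sets $\Lambda_i$ to zero, along with $o_k$ and $\chi_{1/10,1/2}(\rho_k)$ for all hidden $k$.

The simulated answers depend on no hidden password and on no signal of a later stage. They depend on the signal of stage $i$ only through $X_{m,i}$ at each client $m\in\mathcal A_i$. They agree with the real answers unless one of two events occurs:

(a) some query has $\rho_k<1/2$ for a hidden $k$;

(b) some client in $\mathcal B_i$ queries a point with $\|z-\theta_i\|<1.1\delta$.

In the simulated run, each query is independent of the hidden passwords. The balls of radius $1/2$ around distinct basis vectors are disjoint. Thus (a) has total probability $O(MKTk_*/\sqrt D)=o(1)$. For the same reason, the last key is off at the output with probability $1-o(1)$.

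For (b), note that the answer to client $m\in\mathcal A_i$ depends on $X_{m,i}$ through a term $(\epsilon'/\alpha_m)AX_{m,i}$. The matrix $A$ is determined by the query and the non-hidden passwords, and $\|A\|\le C$. For small $c_3$, this answer can be generated from one sample

$$X_{m,i}+\mathcal N\Big(0,\frac{\alpha_m^2\sigma^2}{\epsilon^2d}I_d\Big)$$

by applying $(\epsilon'/\alpha_m)A$ and adding further Gaussian noise.

The $K|I_i|$ samples used during $I_i$ can in turn be generated from their average and independent randomness. After multiplication by $\sqrt d$, that average has the law of $Y_m$ in Lemma 3, with $\lambda_m$ as in part B.

A query made by a client of $\mathcal B_i$ in a round up to $s_i$ can depend on these observations only through the uplink transcript of $I_i$. The history before the stage is independent of them and serves as auxiliary randomness. By (13) and Lemma 3, each such query causes (b) with probability $o(1)$. If $I_i$ is empty, the same holds with $\mathcal F=0$.

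A union bound over the fixed number of queries now shows that, with probability $1-o(1)$, the event (12) holds, the two runs coincide, and the last key is off at the output. Lemma 4 then gives $\|\nabla f(\hat w)\|\ge c_0c_3\epsilon$. Averaging over the instances that satisfy (12) yields one on which $\mathbb E\|\nabla f(\hat w)\|^2\ge c\epsilon^2$. □

## References

[1] S. M. Hamidi and B. Liang, "Entropy-adaptive federated learning with efficient bit allocation over wireless channels."

[2] E. Gorbunov, K. Burlachenko, Z. Li, and P. Richtárik, "MARINA: Faster non-convex distributed learning with compression," *ICML*, 2021.

[3] A. Tyurin and P. Richtárik, "DASHA: Distributed nonconvex optimization with communication compression and optimal oracle complexity," *ICLR*, 2023.

[4] I. Fatkhullin, A. Tyurin, and P. Richtárik, "Momentum provably improves error feedback!" *NeurIPS*, 2023.

[5] X. Huang, P. Li, and X. Li, "Stochastic controlled averaging for federated learning with communication compression," arXiv:2308.08165.

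[6] R. Iosub and K. Y. Levy, "Do compress, feel uncompressed: Aggressive communication compression via double momentum," arXiv:2612.32490.

[7] A. Tyurin, M. Pozzi, I. Ilin, and P. Richtárik, "Shadowheart SGD: Distributed asynchronous SGD with optimal time complexity under arbitrary computation and communication heterogeneity," *NeurIPS*, 2024.

[8] R. Zhang and W. Mou, "Federated learning over physical channels: Adaptive algorithms with near-optimal guarantees," arXiv:2509.02538.

[9] H. Xiao, W. Kang, and N. Liu, "Polar code based federated learning: Convergence analysis and resource allocation," arXiv:2608.13961.

[10] X. Gu, K. Huang, J. Zhang, and L. Huang, "Fast federated learning in the presence of arbitrary device unavailability," *NeurIPS*, 2021.

[11] A. Tyurin, "Tight time complexities in parallel stochastic optimization with arbitrary computation dynamics," arXiv:2408.04929.

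[12] Y. He, X. Huang, Y. Chen, W. Yin, and K. Yuan, "Lower bounds and accelerated algorithms in distributed stochastic optimization with communication compression," arXiv:2305.07612.

[13] A. Tyurin, "Optimality in decentralized optimization under bandwidth constraints," arXiv:2603.20735.

[14] S. Jha, "Fundamental limits of distributed optimization over multiple access channel," arXiv:2310.03371.

[15] C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum, "Differential privacy under continual observation," *STOC*, 2010.

[16] R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, and E. Ullah, "Faster rates of convergence to stationary points in differentially private optimization," *ICML*, 2023.

[17] J. P. M. Schalkwijk and T. Kailath, "A coding scheme for additive noise channels with feedback, Part I," *IEEE Trans. Inf. Theory*, 1966.

[18] Y. Plan and R. Vershynin, "Robust 1-bit compressed sensing and sparse logistic regression: A convex programming approach," *IEEE Trans. Inf. Theory*, 2013.

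[19] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, 2020.

[20] Y. Peng, Z. Tang, and W. Jia, "Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness," arXiv:2609.00045.

[21] L. P. Barnes, Y. Han, and A. Özgür, "Lower bounds for learning distributions under communication constraints via Fisher information," *JMLR*, 2020.
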